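\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\vol}{vol}
\newcommand{\Id}{\mathrm{Id}_m}
\newcommand{\SL}{\mathrm{SL}}
\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\F}{\mathbb F}
\newcommand{\GG}{\mathbb G}
\newcommand{\M}{\mathcal M}
\newcommand{\K}{\mathcal K}
\newcommand{\shp}{\mathcal P}
\newcommand{\pp}{\mathfrak p}
\newcommand{\hh}{\mathfrak h}
\newcommand{\tS}{\widetilde S}
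\newcommand{\tL}{\widetilde L}

\title{Least favourable distributions for M-estimates of scatter\\ on Grassmann manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tyler's estimator of scatter minimizes the largest asymptotic variance over elliptical distributions. We prove a minimax theorem which does not assume ellipticity. Let $V(\shp)$ be the asymptotic covariance of the M-estimate of scatter (GE) for data of arbitrary law $\shp$ on the Grassmann manifold $G(m,r)$; Tyler's estimator is the case $r=1$. The trace of $V(\shp)$ is unbounded, but we show that its determinant is largest when $\shp$ is a Grassmannian distribution. This holds on all complex Grassmannians and on the real ones with $|m-2r|\ge2$, hence for Tyler's estimator in every dimension $m\ge4$. Consequently the GE minimizes, among all equivariant estimators, the largest generalized variance over all laws for which it is well defined. We also show that the determinant is unbounded exactly on the real Grassmannians with $m=2r$ or $m=3$. Our inequality is a sharp higher rank counterpart of the determinant inequality of Besson, Courtois and Gallot, and it implies that the Grassmannian model has the least Fisher volume among equivariant models.
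\end{abstract}

\section{Introduction and summary}\label{s:intro}

Directions and subspaces are common data in multivariate analysis and signal processing, and their scatter is often estimated by fitting a model which nobody expects to be exact. This article asks how much precision can be lost when the model is wrong.

Let $\F$ be $\R$ or $\CC$, and put $\beta=\dim_\R\F$. The observations lie in the \textbf{Grassmann manifold} $G(m,r)$ of $r$-dimensional subspaces of $\F^m$, with $0<r<m$. The parameter ranges over the manifold $\M$ of positive definite self-adjoint $m\times m$ matrices of determinant one, whose dimension is
\[
N=\tfrac12(m-1)(\beta m+2).
\]
The span of $r$ independent centred normal vectors of covariance $\Sigma\in\M$ follows the \textbf{Grassmannian distribution} $\GG_\Sigma$, see \cite{Chi,AMR}. If the columns of $X$ form a basis of $U\in G(m,r)$, then
\begin{equation}\label{e:density}
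\frac{d\GG_\Sigma}{d\GG_{\Id}}(U)=e^{-\beta m\,\ell_U(\Sigma)},\qquad
\ell_U(\Sigma)=\frac12\log\frac{\det(X^*\Sigma^{-1}X)}{\det(X^*X)} .
\end{equation}
A \textbf{Grassmannian M-estimate of scatter}, or GE, of a probability measure $\shp$ on $G(m,r)$ is a minimizer of $\ell_\shp=\int\ell_U\,d\shp(U)$. By \cite[Theorem 1]{AMR}, which builds on \cite{KLM}, there is exactly one GE if and only if
\begin{equation}\label{e:stable}
\int\dim(U\cap W)\,d\shp(U)<\frac rm\dim W\qquad\text{for all subspaces }0\ne W\ne\F^m .
\end{equation}
We then call $\shp$ \textbf{stable} and write $\Sigma_\shp$ for its GE. All absolutely continuous measures are stable.

For $r=1$ the GE is Tyler's estimator. In the spirit of Huber's minimax theory \cite{Hub}, Tyler \cite{Ty} showed that it is the most robust estimator of scatter, in the sense that it minimizes the maximal asymptotic variance over elliptical distributions. The finite sample bounds of Franks--Moitra \cite{FM} and Lau--Ramachandran \cite{LR} also assume ellipticity. Under that assumption the line spanned by an observation has exactly the law $\GG_\Sigma$, so the model \eqref{e:density} is still correct. Asymptotic normality outside the model is known: see \cite{Ty,DPS} for $r=1$, and Ciobotaru--Mazza \cite{CM} for general $r$. To our knowledge, the worst case of the limiting covariance has not been determined, even for $r=1$.

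Our starting point is the geometry used in \cite{CM}. The space $\M$ is symmetric, $G(m,r)$ is an orbit in its boundary at infinity, and $\ell_U$ is a multiple of a Busemann function. So the GE is a barycentre of a boundary measure, and the determinant of the covariance found in \cite{CM} is the quantity which controls the Jacobian of the barycentre map. On real hyperbolic space of dimension $n\ge3$, Besson, Courtois and Gallot \cite{BCG} bounded this quantity by the sharp inequality
\begin{equation}\label{e:BCG}
\frac{\det H}{\det(\mathrm{Id}_n-H)^2}\le\Big(\frac n{(n-1)^2}\Big)^n\qquad(H>0,\ \tr H=1),
\end{equation}
which is the algebraic core of their entropy rigidity theorem. In higher rank, Connell and Farb \cite{CF1} obtained non-sharp bounds for measures on the Furstenberg boundary by matching small eigenvalues; see also \cite{KK}. We show that on Grassmannians a sharp inequality holds in every rank.

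\medskip
The results are arranged as follows. Sections \ref{s:geometry} and \ref{s:cov} fix the notation and describe the asymptotic covariance $V(\shp)$ of the GE. At the model, $V(\GG_\Sigma)$ is the identity multiplied by
\begin{equation}\label{e:v0}
v_0=\frac{4N}{\beta^2\,m\,r(m-r)} .
\end{equation}
Section \ref{s:hessian} shows that the Hessian of $\ell_\shp$ is the image of the covariance of its gradient under a positive linear map, and it computes the image of the Hessian under the same map. From this identity, Section \ref{s:main} derives the main result, Theorem \ref{t:main}: if $\F=\CC$, or if $\F=\R$ and $|m-2r|\ge2$, then
\begin{equation}\label{e:main}
\det V(\shp)\le v_0^{\,N}=\det V(\GG_\Sigma)\qquad\text{for every stable }\shp .
\end{equation}
Thus no departure from the model can increase the volume of the asymptotic confidence ellipsoid for $\Sigma_\shp$. The equality cases are described. For $\F=\CC$ and $m=2$, inequality \eqref{e:main} is the case $n=3$ of \eqref{e:BCG}.

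Section \ref{s:degenerate} examines the limits of this statement. The largest eigenvalue of $V(\shp)$ is always unbounded. The determinant is unbounded if and only if $\F=\R$ and either $m=2r$ or $m=3$. In the one remaining family, $\F=\R$ with $|m-2r|=1$ and $m\ge5$, we prove that the supremum is finite but do not determine its value.

Section \ref{s:minimax} contains the minimax theorem. In the range of \eqref{e:main},
\[
\min_{\text{equivariant estimators}}\ \ \sup_{\shp\text{ stable}}\ \det(\text{asymptotic covariance})=v_0^{\,N},
\]
and the GE attains the minimum. For $r=1$ and $m\ge4$ this extends Tyler's theorem, for the generalized variance, from elliptical laws to all laws at which his functional is well defined. Section \ref{s:volume} draws geometric consequences for compact quotients of $\M$. Three routine proofs are placed in the Appendix.

\section{The parameter space $\M$ and the M-equation}\label{s:geometry}

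The facts recalled here can be found in \cite[Section 4]{AMR} and, for $\F=\R$, in \cite[Sections 2, 4 and 5]{CM}. The group $\SL(m,\F)$ acts on $\M$ by $\Sigma\mapsto A\Sigma A^*$ and preserves the Riemannian metric $g_0=\tr(\Sigma^{-1}d\Sigma\,\Sigma^{-1}d\Sigma)$. Both $\Sigma\mapsto\GG_\Sigma$ and the GE are equivariant. The function $\ell_\shp$ is geodesically convex, so the GEs of $\shp$ form a geodesically convex set.

Let $\hh$ be the real vector space of self-adjoint $m\times m$ matrices, with $\langle Z,Z'\rangle=\tr(ZZ')$. The tangent space of $\M$ at $\Id$ is the subspace $\pp\subset\hh$ of matrices of trace zero. We write $|\cdot|$ for the Frobenius norm of a matrix. For self-adjoint operators on $\pp$ we write $I$ for the identity, $\Tr$ for the trace, and $\|B\|^2=\Tr B^2$. For $e\in\pp$, the operator $Z\mapsto\langle e,Z\rangle e$ is denoted by $e\otimes e$.

Put $\alpha=r/m$. Let $P_U$ be the orthogonal projector onto $U$, and let $\xi_U=P_U-\alpha\Id\in\pp$. For $Z\in\pp$, the matrix $e^Z$ is a GE of $\shp$ if and only if it solves the \textbf{M-equation}
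\[
\Psi_\shp(Z):=\int\xi_{e^{-Z/2}U}\,d\shp(U)=0 .
\]

\begin{definition}
A probability measure $\shp$ on $G(m,r)$ is \textbf{balanced} if $\int P_U\,d\shp(U)=\alpha\Id$, that is, if $\Id$ is one of its GEs. With a balanced measure we associate two operators on $\pp$:
\[
S=\int\xi_U\otimes\xi_U\,d\shp(U),\qquad LZ=\frac12\int[P_U,[P_U,Z]]\,d\shp(U).
\]
\end{definition}

At $\Id$, the gradient of $\ell_U$ is $-\xi_U/2$ and the Hessian of $\ell_\shp$ is $L/2$. Both $S$ and $L$ are self-adjoint and positive semidefinite, and $\langle LZ,Z\rangle=\frac12\int|[P_U,Z]|^2d\shp$. With $P=P_U$ and $P^\perp=\Id-P$, the derivative of $t\mapsto P_{e^{-tZ/2}U}$ at $0$ is $-\frac12(P^\perp ZP+PZP^\perp)=-\frac12[P,[P,Z]]$. Hence
\begin{equation}\label{e:DPsi}
D\Psi_\shp(0)=-L .
\end{equation}

\begin{lemma}\label{l:stable}
A balanced measure is stable if and only if $L$ is invertible.
\end{lemma}

\begin{proof}
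If $LZ=0$ with $Z\neq0$, then $Z$ commutes with almost every $P_U$. So $\Psi_\shp(Z)=\Psi_\shp(0)=0$, and $e^Z$ is a second GE. Conversely, if $e^Z$ is a second GE, then $\Psi_\shp(tZ)=0$ for $0\le t\le1$ by convexity, and \eqref{e:DPsi} gives $LZ=0$.
\end{proof}

We have $|\xi_U|^2=r(m-r)/m$. The map $Z\mapsto[P_U,[P_U,Z]]$ is the orthogonal projection onto a subspace of dimension $\beta r(m-r)$. Therefore every balanced measure satisfies $\Tr S=Ns_0$ and $\Tr L=Nl_0$, where
\begin{equation}\label{e:s0l0}
s_0=\frac{r(m-r)}{mN},\qquad l_0=\frac{\beta r(m-r)}{2N}=\frac{\beta m}2\,s_0 .
\end{equation}
We use the normalized operators $\tS=S/s_0$ and $\tL=L/l_0$, both of trace $N$. The group $\mathrm{SO}(m)$, respectively $\mathrm{SU}(m)$, acts irreducibly on $\pp$. Hence $\tS=\tL=I$ for the uniform measure $\GG_{\Id}$.

\begin{remark}\label{r:dual}
The map $U\mapsto U^\perp$ sends balanced measures on $G(m,r)$ to balanced measures on $G(m,m-r)$. It changes $\xi_U$ into $-\xi_U$ and leaves $S$, $L$, $s_0$ and $l_0$ unchanged. So we may assume $r\le m/2$ whenever convenient.
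\end{remark}

\section{Asymptotic covariance}\label{s:cov}

Let $\shp$ be stable. Its image $\shp^\circ$ under $U\mapsto\Sigma_\shp^{-1/2}U$ is stable and balanced. With the operators $S$ and $L$ of $\shp^\circ$, we define
\[
V(\shp)=L^{-1}SL^{-1}=v_0\,\tL^{-1}\tS\tL^{-1}.
\]
Here $v_0=s_0/l_0^2$ is the constant \eqref{e:v0}. We call $\det V(\shp)$ the \textbf{generalized variance} of the GE.

\begin{proposition}\label{p:CLT}
Let $U_1,U_2,\dots$ be i.i.d.\ with a stable law $\shp$. Almost surely, the empirical measure of $U_1,\dots,U_n$ has a unique GE $\Sigma_n$ for all large $n$. Moreover
\[
\sqrt n\,\log\big(\Sigma_\shp^{-1/2}\Sigma_n\Sigma_\shp^{-1/2}\big)\longrightarrow\mathcal N(0,V(\shp))\quad\text{in distribution.}
\]
\end{proposition}

For continuous measures of full support on real Grassmannians, this is \cite[Theorem 8.1]{CM} in logarithmic coordinates. The standard argument for the general case is given in Section \ref{a:CLT}.

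\begin{remark}\label{r:fisher}
By \eqref{e:density}, the score of the Grassmannian model at $\Id$ in the direction $Z$ is $\frac{\beta m}2\langle\xi_U,Z\rangle$. The Fisher information is thus $(\beta m/2)^2s_0I=I/v_0$. By equivariance, the Fisher metric of the model is $g_0/v_0$.
\end{remark}

\section{The Hessian of $\ell_\shp$ and the covariance of its gradient}\label{s:hessian}

The expression $[e,[e,Z]]$ is quadratic in $e$. So there is a unique linear map $\K$ on the self-adjoint operators of $\pp$ such that
\[
\K(e\otimes e)\,Z=\frac1{\beta m}[e,[e,Z]]\qquad(e,Z\in\pp).
\]
Up to a factor, $\K$ is the curvature tensor of $\M$ acting on symmetric tensors. To compute with it we use a classical completeness relation, whose proof is recalled in Section \ref{a:complete}.

\begin{lemma}\label{l:complete}
Let $P$ be an orthogonal projector of rank $k$, and let $(f_j)$ be an orthonormal basis of $P\hh P$. For every $Z\in\hh$,
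\[
\sum_j[f_j,[f_j,Z]]=\frac{\beta k+2-\beta}2\,(PZ+ZP)-\beta\tr(PZ)P-(2-\beta)PZP .
\]
\end{lemma}

\begin{lemma}\label{l:K}
The map $\K$ preserves positive semidefiniteness, and
\[
\Tr(\K(B)B')=\Tr(B\,\K(B')),\qquad\K(I)=I,\qquad\Tr\K(B)=\Tr B .
\]
For every balanced measure, $\K(\tS)=\tL$.
\end{lemma}

\begin{proof}
We have $\Tr(\K(e\otimes e)\,Z\otimes Z)=|[e,Z]|^2/(\beta m)$. This is nonnegative and symmetric in $e$ and $Z$, which proves the first two claims. Lemma \ref{l:complete} with $P=\Id$ gives $\K(I)=I$, because scalar matrices do not contribute to commutators. The trace identity follows by taking $B'=I$. Finally $[\xi_U,\cdot\,]=[P_U,\cdot\,]$, so $\K(S)=\frac2{\beta m}L$, and \eqref{e:s0l0} applies.
\end{proof}

For a balanced measure, define
\begin{equation}\label{e:T}
T=I-\frac L\alpha=I-\lambda\tL,\qquad\lambda=\frac{l_0}\alpha .
\end{equation}
Since $\int P_U\,d\shp=\alpha\Id$, expanding the double commutator gives
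\begin{equation}\label{e:Tint}
TZ=\frac1\alpha\int P_UZP_U\,d\shp(U).
\end{equation}
The map $Z\mapsto P_UZP_U$ is the orthogonal projection of $\hh$ onto $P_U\hh P_U$. Hence $0\le T\le I$, and taking traces gives $0<\lambda\le1$. The next identity is the key to all our estimates.

\begin{proposition}\label{p:identity}
Let $\eta=(r+1)/m$ if $\F=\R$, and $\eta=r/m$ if $\F=\CC$. For every balanced measure,
\begin{equation}\label{e:key}
\K(T)=\eta I-\frac1rS-\frac{2-\beta}{\beta m}\,T .
\end{equation}
In particular $\K(T)\le\eta I$. Moreover
\begin{equation}\label{e:HS}
\|\tL-I\|^2=\frac2{\beta m^2}\|\tS-I\|^2-\frac{2-\beta}{\beta m}\Tr\big((\tL-I)(\tS-I)\big).
\end{equation}
\end{proposition}

\begin{proof}
Let $(f_j)$ be an orthonormal basis of $P_U\hh P_U$, and let $f_j^\circ$ be the traceless part of $f_j$. For $Z\in\pp$ we have $|P_UZP_U|^2=\sum_j\langle f_j^\circ,Z\rangle^2$. So \eqref{e:Tint} says that $T=\alpha^{-1}\int\sum_jf_j^\circ\otimes f_j^\circ\,d\shp$. Note also that $\int\tr(P_UZ)P_U\,d\shp=SZ$, because $\int\tr(P_UZ)\,d\shp=\alpha\tr Z=0$. Integrating Lemma \ref{l:complete} therefore gives
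\[
\alpha\beta m\,\K(T)Z=(\beta r+2-\beta)\alpha Z-\beta SZ-(2-\beta)\alpha TZ ,
\]
which is \eqref{e:key}.

Subtract from \eqref{e:key} the same identity for the uniform measure, and divide by $-\lambda$. Since $s_0/(r\lambda)=2/(\beta m^2)$, we obtain
\[
\K(\tL-I)=\frac2{\beta m^2}(\tS-I)-\frac{2-\beta}{\beta m}(\tL-I).
\]
Multiply by $\tS-I$ and take the trace. By Lemma \ref{l:K}, the left side becomes $\|\tL-I\|^2$.
\end{proof}

\begin{lemma}\label{l:jensen}
Let $\shp$ be balanced with $S$ invertible. Then $L$ is invertible, and every convex function $\psi$ on $(0,\infty)$ satisfies
\[
\Tr\big(T\,\psi(\tL)\big)\le\Tr\big(\K(T)\,\psi(\tS)\big).
\]
\end{lemma}

\begin{proof}
Let $\tS=\sum_as_a\,e_a\otimes e_a$ and $\tL=\sum_jl_j\,Z_j\otimes Z_j$ be spectral decompositions. The numbers $k_{ja}=\langle\K(e_a\otimes e_a)Z_j,Z_j\rangle$ are nonnegative. By Lemma \ref{l:K} they satisfy $\sum_ak_{ja}=1$ and $\sum_ak_{ja}s_a=l_j$. Hence $l_j>0$, and by Jensen's inequality
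\[
\psi(l_j)\le\sum_ak_{ja}\psi(s_a)=\langle\K(\psi(\tS))Z_j,Z_j\rangle .
\]
The vector $Z_j$ is an eigenvector of $T$ with eigenvalue $1-\lambda l_j\ge0$. Multiplying by this eigenvalue and summing over $j$ gives $\Tr(T\psi(\tL))\le\Tr(T\,\K(\psi(\tS)))$. We conclude by Lemma \ref{l:K}.
\end{proof}

\section{Grassmannian distributions as least favourable measures}\label{s:main}

We say that $G(m,r)$ is \textbf{admissible} if $\F=\CC$, or if $\F=\R$ and $|m-2r|\ge2$. For $r\le m/2$ this means exactly that $\eta\le1/2$.

\begin{theorem}\label{t:main}
Let $G(m,r)$ be admissible. Every stable probability measure $\shp$ on $G(m,r)$ satisfies
\[
\det V(\shp)\le v_0^{\,N}.
\]
Equality holds if and only if $\tS=I$, that is, if and only if $P_U$ has the same second moments under $\shp^\circ$ as under the uniform measure. In that case $V(\shp)=v_0I$.
\end{theorem}

The extremal measures are thus the linear images of the measures which integrate quadratic polynomials in $P_U$ exactly. They include the distributions $\GG_\Sigma$ and the Grassmannian $4$-designs of \cite{BCN}.

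\begin{example}
The theorem applies to empirical measures. For a sample with a unique GE, one can build a Wald confidence ellipsoid either from the model covariance $v_0I$ or from the plug-in estimate of $V(\shp)$. For every such sample, the volume of the second ellipsoid is at most the volume of the first.
\end{example}

We have to show that $\det\tL\ge(\det\tS)^{1/2}$. Jensen's inequality and $\tL=\K(\tS)$ alone give only the exponent $1$ in place of $1/2$. The improvement comes from the weight $T$ in Lemma \ref{l:jensen}. This weight is close to $1$ where $\tL$ is small, while $\K(T)$ is at most $\eta$ in every direction. The argument is simplest when the last term of \eqref{e:key} vanishes or is a multiple of $S$.

\begin{proposition}\label{p:clean}
Suppose that $\F=\CC$, or that $\F=\R$, $r=1$ and $m\ge3$. For every balanced measure with $S$ invertible,
\begin{equation}\label{e:chi}
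\Tr\tL^{-1}-N\le\eta\,\big(\Tr\tS^{-1}-N\big)
\end{equation}
and
\begin{equation}\label{e:det}
\det\tL\ge(\det\tS)^\eta .
\end{equation}
Equality holds in \eqref{e:det} only if $\tS=I$.
\end{proposition}

\begin{proof}
If $r=1$, then $P_UZP_U=\tr(P_UZ)P_U$, so $T=S/\alpha$. Thus in both cases \eqref{e:key} takes the form $\K(T)=\eta I-c\tS$ with a constant $c$. Taking traces gives $1-\lambda=\eta-c$. Lemma \ref{l:jensen} with $\psi(t)=1/t$ gives
\[
\Tr\tL^{-1}-\lambda N\le\eta\Tr\tS^{-1}-cN .
\]
Together these two facts prove \eqref{e:chi}.

We pass to \eqref{e:det} by integrating along a segment, as in the comparison of $\chi^2$ and entropy contraction coefficients \cite{CRS}. For $B>0$ with $\Tr B=N$, put $B_t=I+t(B-I)$ and $\chi(B)=\Tr B^{-1}-N$. Then $\frac d{dt}\log\det B_t=-\chi(B_t)/t$, and $\chi(B_t)=t^2\|B-I\|^2+O(t^3)$ as $t\to0$. The measure $(1-t)\GG_{\Id}+t\shp$ is balanced, and its normalized operators are $\tS_t$ and $\tL_t$. Applying \eqref{e:chi} to it, we get
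\[
\log\det\tL-\eta\log\det\tS=\int_0^1\frac{\eta\chi(\tS_t)-\chi(\tL_t)}t\,dt\ge0 .
\]

If equality holds, the integrand vanishes identically, and letting $t\to0$ gives $\|\tL-I\|^2=\eta\|\tS-I\|^2$. For $\F=\CC$, identity \eqref{e:HS} gives $\|\tL-I\|^2=m^{-2}\|\tS-I\|^2$, and $m^{-2}<\eta$. For $\F=\R$ and $r=1$ we have $L=\alpha I-S$, so $\tL-I=-\frac2m(\tS-I)$, and $4/m^2<2/m=\eta$. In both cases $\tS=I$.
\end{proof}

On real Grassmannians with $r\ge2$, we apply Lemma \ref{l:jensen} to the singular part of the logarithm and control the rest by \eqref{e:HS}. For $t>0$ put
\begin{equation}\label{e:psi}
\varphi(t)=t-1-\log t,\qquad
\psi(t)=\begin{cases}\varphi(t)-\frac16(1-t)^2&\text{if }t\le1,\\ 0&\text{if }t\ge1.\end{cases}
\end{equation}
The function $\psi$ is convex and nonnegative, since $\psi''>0$ on $(0,1)$ and $\psi(1)=\psi'(1)=0$. The following scalar inequalities are proved in Section \ref{a:scalar}.

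\begin{lemma}\label{l:scalar}
\begin{enumerate}
\item If $0<\lambda\le1$ and $t>0$, then $\varphi(t)\le(1-\lambda t)\psi(t)+\frac12(t-1)^2$.
\item Let $m\ge6$ and $\theta=1/(m+2)$. If $-1<x\le m(m-3)/2$ and $w\le1$, then
\[
(1+\theta)\Big(\frac{2x^2}{m^2}+\frac{wx}m\Big)-\theta w^2\le(\varphi-\psi)(1+x).
\]
The inequality is strict when $x\ne0$.
\end{enumerate}
\end{lemma}

\begin{proposition}\label{p:real}
Suppose that $\F=\R$, $m\ge6$ and $m\ge2r+2$. For every balanced measure with $S$ invertible, $\det\tL\ge(\det\tS)^{1/2}$. Equality holds only if $\tS=I$.
\end{proposition}

\begin{proof}
Since $\Tr\tS=\Tr\tL=N$, the claim is that $\Tr\varphi(\tL)\le\frac12\Tr\varphi(\tS)$. We use part 1 of Lemma \ref{l:scalar}, then Lemma \ref{l:jensen}, and then $\K(T)\le\eta I\le\frac12I$. This gives
\begin{equation}\label{e:step1}
\Tr\varphi(\tL)\le\Tr\big(T\psi(\tL)\big)+\tfrac12\|\tL-I\|^2\le\tfrac12\Tr\psi(\tS)+\tfrac12\|\tL-I\|^2 .
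\end{equation}

Next we bound the spectrum of $\tS$. By the Cauchy--Schwarz inequality, $\tr(P_UZ)^2\le r|P_UZP_U|^2$. So $S\le r\alpha T\le r\alpha I$, and
\[
\tS\le\frac{Nr}{m-r}\,I\le N\,\frac{m-2}{m+2}\,I=\frac{(m-1)(m-2)}2\,I .
\]
Hence the eigenvalues $x_a$ of $\tS-I$ lie in $(-1,m(m-3)/2]$. Let $(e_a)$ be a corresponding orthonormal basis of eigenvectors, and put $w_a=\langle(I-\tL)e_a,e_a\rangle$. Then $w_a\le1$ and $\sum_aw_a^2\le\|\tL-I\|^2$. Identity \eqref{e:HS} reads $\|\tL-I\|^2=\sum_a(2x_a^2/m^2+w_ax_a/m)$. Writing $1=(1+\theta)-\theta$ and applying part 2 of Lemma \ref{l:scalar}, we obtain
\[
\|\tL-I\|^2\le\sum_a\Big[(1+\theta)\Big(\frac{2x_a^2}{m^2}+\frac{w_ax_a}m\Big)-\theta w_a^2\Big]\le\Tr(\varphi-\psi)(\tS).
\]
The last inequality is strict unless $\tS=I$. Inserting this bound in \eqref{e:step1} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}]
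We may assume that $\shp$ is balanced and, by Remark \ref{r:dual}, that $r\le m/2$. We have
\[
\det V(\shp)=v_0^{\,N}\,\frac{\det\tS}{(\det\tL)^2}.
\]
If $S$ is singular, this is zero. If $\tS=I$, then $\tL=\K(I)=I$ and $V(\shp)=v_0I$. Suppose now that $S$ is invertible and $\tS\ne I$. By the inequality of arithmetic and geometric means, $\det\tS\le1$. If $\F=\CC$ or $r=1$, Proposition \ref{p:clean} gives $\det\tL>(\det\tS)^\eta\ge(\det\tS)^{1/2}$. Otherwise $\F=\R$ and $m\ge2r+2\ge6$, and Proposition \ref{p:real} gives $\det\tL>(\det\tS)^{1/2}$. In both cases $\det V(\shp)<v_0^N$.
\end{proof}

\begin{example}\label{x:tyler}
For Tyler's estimator on $\R^m$ we have $v_0=2(m+2)/m$ and $\eta=2/m$. For $m\ge4$, inequality \eqref{e:det} gives the quantitative form
\[
\det V(\shp)\le\Big(\frac{2(m+2)}m\Big)^N(\det\tS)^{1-4/m}
\]
whenever $S$ is invertible. Here $\tS$ records the fourth moments of the direction of a whitened observation.
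\end{example}

\section{Behaviour near unstable measures}\label{s:degenerate}

\begin{theorem}\label{t:degenerate}
Let $\shp$ range over the stable measures on $G(m,r)$.
\begin{enumerate}
\item The largest eigenvalue of $V(\shp)$ is unbounded, for all $\F$, $m$ and $r$.
\item The determinant of $V(\shp)$ is unbounded if and only if $\F=\R$ and either $m=2r$ or $m=3$.
\end{enumerate}
\end{theorem}

By part 1, none of the power means $(N^{-1}\Tr V^p)^{1/p}$ with $p>0$ is bounded. Their limit as $p\to0$ is $(\det V)^{1/N}$, so Theorem \ref{t:main} uses the strongest criterion on this scale for which a bound is possible.

The real case $|m-2r|=1$ is not admissible and needs a separate argument. Following the idea of Connell and Farb \cite{CF1}, we match each small eigenvalue of $\tL$ with two small eigenvalues of $\tS$. Here the matching is extracted from \eqref{e:key}.

\begin{lemma}\label{l:matching}
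Let $\F=\R$ and $m=2r+1\ge5$. For a balanced measure, let $l_1\le\dots\le l_N$ and $s_1\le\dots\le s_N$ be the eigenvalues of $\tL$ and $\tS$. There are constants $\delta\in(0,1)$ and $c>0$, depending only on $m$, such that $l_k\le\delta$ implies $2k\le N$ and $s_{2k}\le c\,l_k$.
\end{lemma}

\begin{proof}
In this case $\alpha=\frac{m-1}{2m}$ and $\eta=\frac{m+1}{2m}=\frac1r\Tr S$. Put $C=\eta I-T/m$. Then $C\ge\alpha I$, and $\K(T)=C-S/r\le C$ by \eqref{e:key}.

Suppose that $l_k\le\delta$. Let $\Pi$ be the orthogonal projection onto the span of the first $k$ eigenvectors of $\tL$, and put $Q=\K(T\Pi)$. Since $0\le T\Pi\le T$, we have $0\le Q\le C$. So $Q'=C^{-1/2}QC^{-1/2}$ satisfies $0\le Q'\le I$.

Below, the constants in $O(\delta)$ depend only on $m$. By Lemma \ref{l:K},
\[
\Tr Q=\Tr(T\Pi)=k+O(\delta),\qquad
\Tr(QT)=\Tr\big(T\Pi\,(C-S/r)\big)\ge\alpha k-\eta+O(\delta).
\]
Also $\Tr(T\Pi)\le\Tr T=N(1-\lambda)=m(m+1)/4-1$. It follows that
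\[
\Tr(QC)=\eta\Tr Q-\frac{\Tr(QT)}m\le\frac k2+\frac{k+m+1}{2m^2}+O(\delta)\le\frac k2+\frac{m+5}{8m}+O(\delta).
\]
Since $m\ge5$, the right side is at most $(2k+1)/4+O(\delta)$. The Cauchy--Schwarz inequality now gives
\[
\Tr Q'=\Tr(QC^{-1})\ge\frac{(\Tr Q)^2}{\Tr(QC)}\ge\frac{4k^2}{2k+1}+O(\delta)=2k-1+\frac1{2k+1}+O(\delta).
\]
So for $\delta$ small enough, $\Tr Q'\ge2k-1+\frac1{4N}$. In particular $2k\le N$.

The operator $C^{1/2}\tS C^{1/2}$ has the same eigenvalues as $\tS^{1/2}C\tS^{1/2}\ge\alpha\tS$. Take an orthonormal eigenbasis of $C^{1/2}\tS C^{1/2}$, ordered by increasing eigenvalue. The eigenvalues of index at least $2k$ are at least $\alpha s_{2k}$. The diagonal entries of $Q'$ in this basis lie in $[0,1]$, so those of index at least $2k$ have sum at least $\frac1{4N}$. Therefore
\[
k\,l_k\ge\Tr(T\Pi\tL)=\Tr(Q\tS)=\Tr\big(Q'\,C^{1/2}\tS C^{1/2}\big)\ge\frac{\alpha\,s_{2k}}{4N}.\qedhere
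\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:degenerate}]
We may assume $r\le m/2$. Let $\shp_0$ be a balanced measure with operators $S_0$ and $L_0$, and put $\shp_\varepsilon=(1-\varepsilon)\shp_0+\varepsilon\GG_{\Id}$. The normalized operators of $\shp_\varepsilon$ are $(1-\varepsilon)\tS_0+\varepsilon I$ and $(1-\varepsilon)\tL_0+\varepsilon I$. So $\shp_\varepsilon$ is stable by Lemma \ref{l:stable}, and as $\varepsilon\to0$,
\begin{equation}\label{e:exponent}
\det V(\shp_\varepsilon)\asymp\varepsilon^{\,\dim\ker S_0-2\dim\ker L_0}.
\end{equation}

(1) Let $\shp_0$ be uniform on the coordinate subspaces of dimension $r$. A diagonal matrix $Z\in\pp$ lies in $\ker L_0$, so $\langle V(\shp_\varepsilon)Z,Z\rangle\ge v_0|Z|^2/\varepsilon$.

(2) Let $\F=\R$. For $m=2r$, take $\shp_0=\frac12(\delta_W+\delta_{W^\perp})$ with $W\in G(2r,r)$. Then $S_0$ has rank one, so $\dim\ker S_0=2r^2+r-2$. The kernel of $L_0$ consists of the matrices in $\pp$ which commute with $P_W$, and has dimension $r^2+r-1$. The exponent in \eqref{e:exponent} is $-r$. For $m=3$ and $r=1$, take $\shp_0$ uniform on the three axes. The two kernels have dimensions $3$ and $2$, and the exponent is $-1$. In both cases the determinant is unbounded.

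If $G(m,r)$ is admissible, the determinant is bounded by Theorem \ref{t:main}. There remains the case $\F=\R$, $m=2r+1\ge5$. Let $k_0$ be the number of eigenvalues of $\tL$ which are at most $\delta$. By Lemma \ref{l:matching}, $s_{2k-1}s_{2k}\le c^2l_k^2$ for all $k\le k_0$. The other eigenvalues of $\tS$ are at most $N$, and the other eigenvalues of $\tL$ exceed $\delta$. So $\det\tS/(\det\tL)^2$ is bounded.
\end{proof}

\begin{remark}
For the uniform measure on the $m$ axes of $\R^m$, the kernels of $S_0$ and $L_0$ have dimensions $m(m-1)/2$ and $m-1$. Hence the exponent $2/m$ in \eqref{e:det} and the exponent $1-4/m$ in Example \ref{x:tyler} are optimal.
\end{remark}

\section{Minimax robustness}\label{s:minimax}

An \textbf{equivariant estimator} is a sequence $\widehat\Sigma=(\widehat\Sigma_n)$ of measurable maps with values in $\M$, defined on $\SL(m,\F)$-invariant sets of samples of size $n$ and commuting with the action of $\SL(m,\F)$. Consider i.i.d.\ data of law $\shp$. Suppose that $\widehat\Sigma_n$ is defined with probability tending to one and that, for some $\Sigma\in\M$,
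\[
\sqrt n\,\log\big(\Sigma^{-1/2}\widehat\Sigma_n\Sigma^{-1/2}\big)\longrightarrow\mathcal N(0,V)\quad\text{in distribution.}
\]
We then put $D(\widehat\Sigma,\shp)=\det V$. Otherwise we put $D(\widehat\Sigma,\shp)=\infty$.

\begin{theorem}\label{t:minimax}
\begin{enumerate}
\item Let $G(m,r)$ be admissible. Then
\[
\min_{\widehat\Sigma}\ \sup_{\shp\text{ stable}}D(\widehat\Sigma,\shp)=v_0^{\,N},
\]
where $\widehat\Sigma$ ranges over the equivariant estimators. The GE attains the minimum.
\item Let $m\ge4$. Consider observations in $\R^m\setminus\{0\}$, and let $\shp$ range over the laws with $\shp(W)<\dim(W)/m$ for all subspaces $0\neq W\ne\R^m$. Among all equivariant estimators, including those which use the lengths of the observations,
\[
\min_{\widehat\Sigma}\ \sup_\shp D(\widehat\Sigma,\shp)=\Big(\frac{2(m+2)}m\Big)^N .
\]
Tyler's estimator attains the minimum.
\end{enumerate}
\end{theorem}

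The new content is the upper bound. The lower bound is the usual information inequality; in part 2 it is approached within elliptical laws, as in \cite{Ty}.

\begin{proof}
The upper bounds follow from Proposition \ref{p:CLT} and Theorem \ref{t:main}.

For the lower bound in part 1, suppose that $D(\widehat\Sigma,\GG_{\Id})<\infty$. By equivariance the limit of $\widehat\Sigma_n$ is fixed by $\mathrm{SO}(m)$, respectively $\mathrm{SU}(m)$, so it is $\Id$. Fix $H\in\pp$ and put $A_n=\exp(H/(2\sqrt n))$. Applying $A_n$ to a sample from $\GG_{\Id}$ produces a sample from $\GG_{\exp(H/\sqrt n)}$. It changes the estimate into $A_n\widehat\Sigma_nA_n$, and
\[
\log(A_n\widehat\Sigma_nA_n)=\log\widehat\Sigma_n+H/\sqrt n+O_P(1/n).
\]
So $\log\widehat\Sigma_n$ is a regular estimator at $Z=0$ in the smooth model $Z\mapsto\GG_{\exp Z}$. By H\'ajek's convolution theorem \cite[Theorem 8.8]{vdV}, its limiting covariance is at least the inverse Fisher information. This is $v_0I$ by Remark \ref{r:fisher}. Hence $D(\widehat\Sigma,\GG_{\Id})\ge v_0^N$.

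For part 2, let $\shp_\tau$ be the law of $x=e^\rho u$, where $u$ is uniform on the unit sphere and $\rho\sim\mathcal N(0,\tau^2)$ is independent of $u$. Its density is proportional to $|x|^{-m}\exp(-(\log|x|)^2/(2\tau^2))$. The laws of $e^{Z/2}x$, for $Z\in\pp$, form a model which is differentiable in quadratic mean \cite[Lemma 7.6]{vdV}. Its score at $0$ in the direction $Z$ is $\frac12(m+\rho/\tau^2)\,u^*Zu$. Its Fisher information is therefore
\[
\tfrac14(m^2+\tau^{-2})s_0I=\big(1+(m\tau)^{-2}\big)I/v_0 .
\]
The argument above gives $D(\widehat\Sigma,\shp_\tau)\ge v_0^N(1+(m\tau)^{-2})^{-N}$. It remains to let $\tau\to\infty$.
\end{proof}

Theorem \ref{t:main} also covers a problem with unknown centre. The \textbf{Cauchy M-estimator} of location and scatter on $\R^p$ is the maximum likelihood estimator of $(\mu,\Gamma)$ for the densities proportional to
\[
(\det\Gamma)^{-1/2}\big(1+(x-\mu)^*\Gamma^{-1}(x-\mu)\big)^{-(p+1)/2}.
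\]

\begin{corollary}
Let $p\ge3$. Let $\shp$ be a law on $\R^p$ which gives mass less than $(k+1)/(p+1)$ to each affine subspace of dimension $k<p$, and let $(\mu,\Gamma)$ be the limit of the Cauchy M-estimator under $\shp$. The determinant of the asymptotic covariance of this estimator under $\shp$ is at most its value under the Cauchy distribution with parameters $(\mu,\Gamma)$.
\end{corollary}

\begin{proof}
We use the lifting of Kent and Tyler \cite{KT}. Send $x$ to the line through $(x,1)\in\R^{p+1}$, and send $(\mu,\Gamma)$ to
\[
\Sigma=(\det\Gamma)^{-1/(p+1)}\begin{pmatrix}\Gamma+\mu\mu^*&\mu\\ \mu^*&1\end{pmatrix}.
\]
The second map is a diffeomorphism onto $\M$, with $m=p+1$. These maps identify the Cauchy distributions with the distributions $\GG_\Sigma$ on $G(p+1,1)$, and the Cauchy M-estimator with the GE. The hypothesis on $\shp$ becomes \eqref{e:stable}. The ratio of two generalized variances at the same parameter does not depend on the chart, so Theorem \ref{t:main} applies.
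\end{proof}

\section{Volume minimality of the Grassmannian model}\label{s:volume}

We now insert Theorem \ref{t:main} in the barycentre method of \cite{BCG}; for the link between that method and Fisher information, see also \cite{IS}. Let $\Lambda\subset\SL(m,\F)$ be a torsion-free cocompact lattice, and let $M=\Lambda\backslash\M$.

An \textbf{equivariant model} is a family $(\shp_y)_{y\in\M}$ of probability measures on $G(m,r)$ with two properties. First, $\shp_{\gamma y}=\gamma\shp_y$ for all $\gamma\in\Lambda$. Second, $\shp_y=f_y^2\,\GG_{\Id}$, where $f_y\ge0$ and $y\mapsto f_y$ is of class $C^1$ with values in $L^2(\GG_{\Id})$. The Fisher metric $J_y(u,u)=4\|df_y(u)\|_{L^2}^2$ of such a model may be degenerate. It is $\Lambda$-invariant, and so it defines a volume $\vol(M,J)$. For a Riemannian metric $g$ on $M$, the \textbf{volume entropy} $h(g)$ is the exponential growth rate of the volume of balls in the universal cover.

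\begin{theorem}\label{t:volume}
Let $G(m,r)$ be admissible.
\begin{enumerate}
\item Every equivariant model satisfies $\vol(M,J)\ge v_0^{-N/2}\vol(M,g_0)$. Equality holds for the Grassmannian model $\shp_y=\GG_y$.
\item Every Riemannian metric $g$ on $M$ satisfies
\[
h(g)^N\vol(M,g)\ge\kappa^N\,h(g_0)^N\vol(M,g_0),\qquad\kappa^2=\frac{3r(m-r)}{m^2-1}.
\]
\end{enumerate}
\end{theorem}

Part 1 is sharp. Part 2 is weaker than the inequality with $\kappa=1$ in \cite[Conjecture 1]{CF2}, but its constant does not deteriorate with the rank. For $\F=\CC$, the choice $r=\lfloor m/2\rfloor$ gives $\kappa\ge\sqrt3/2$ for all $m\ge2$. For $\F=\R$ and $m\ge4$, the choice $r=\lfloor m/2\rfloor-1$ gives $\kappa\ge1/\sqrt2$.

\begin{lemma}\label{l:jacobian}
Let $G(m,r)$ be admissible. Let $(\Omega,\nu)$ be a measure space with a measurable map $U:\Omega\to G(m,r)$. Let $y\mapsto f_y$ be a $C^1$ map from $\M$ to the unit sphere of the real space $L^2(\nu)$, and put $J_y(u,u)=4\|df_y(u)\|_{L^2}^2$. Suppose that the image $\shp_y$ of $f_y^2\nu$ under $U$ is stable for every $y$. Then $F(y)=\Sigma_{\shp_y}$ is of class $C^1$, and $\det(F^*g_0)\le v_0^N\det J$ in any basis of a tangent space.
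\end{lemma}

\begin{proof}
Fix $y$. After composing $U$ with an element of $\SL(m,\F)$, we may assume $F(y)=\Id$. The map $(y',Z)\mapsto\Psi_{\shp_{y'}}(Z)$ is of class $C^1$. By \eqref{e:DPsi}, Lemma \ref{l:stable} and the implicit function theorem, $F$ is of class $C^1$ near $y$, and
\[
L\,dF_y(u)=2\int\xi_U\,f_y\,df_y(u)\,d\nu .
\]
Define linear maps into $L^2(\nu)$ by $AZ=\langle\xi_U,Z\rangle f_y$ and $Bu=2\,df_y(u)$. Then $L\,dF_y=A^*B$, $A^*A=S$ and $B^*B=J_y$. The Cauchy--Schwarz inequality in the $N$th exterior power gives $\det(A^*B)^2\le\det(A^*A)\det(B^*B)$. Hence $\det(dF_y)^2\le\det V(\shp_y)\det J_y$, and Theorem \ref{t:main} applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:volume}]
Suppose that, in Lemma \ref{l:jacobian}, the family $(\shp_y)$ is $\Lambda$-equivariant and $J$ is $\Lambda$-invariant. Then $F$ is equivariant, and it is equivariantly homotopic to the identity along geodesics. It therefore induces a map of degree one on $M$, and
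\begin{equation}\label{e:degree}
\vol(M,g_0)\le\vol(M,F^*g_0)\le v_0^{N/2}\vol(M,J).
\end{equation}
Taking $\Omega=G(m,r)$ and $\nu=\GG_{\Id}$ proves the inequality in part 1. The equality statement follows from Remark \ref{r:fisher}.

For part 2, lift $g$ to $\M$, let $d_g$ be its distance, and fix $s>h(g)$. Take $\Omega=\M\times G(m,r)$ and $\nu(dz,dU)=\vol_g(dz)\,\GG_z(dU)$. Let $f_y$ be the function $(z,U)\mapsto e^{-s\,d_g(y,z)/2}$, divided by its $L^2$ norm. The function $d_g(\cdot,z)$ is $1$-Lipschitz, and it is smooth near a given point for almost every $z$. So $y\mapsto f_y$ is of class $C^1$ by dominated convergence. The measures $\shp_y$ are equivariant and absolutely continuous, hence stable, and $J$ is invariant.

The differential of the normalization is an orthogonal projection followed by a division by the norm. Therefore
\[
J_y(u,u)\le s^2\int\big(\partial_ud_g(y,z)\big)^2f_y^2\,d\nu .
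\]
So the trace of $J_y$ with respect to $g$ is at most $s^2$, and its determinant is at most $(s^2/N)^N$. Inserting this in \eqref{e:degree} and letting $s\to h(g)$ gives
\[
h(g)^N\vol(M,g)\ge(N/v_0)^{N/2}\vol(M,g_0),\qquad N/v_0=\tfrac14\beta^2m\,r(m-r).
\]
In terms of the eigenvalues $z_1\ge\dots\ge z_m$ of $\log\Sigma$, the volume of $g_0$ has density proportional to $\prod_{i<j}\sinh^\beta\frac{z_i-z_j}2$. Hence $h(g_0)^2=\frac{\beta^2}4\sum_i(m+1-2i)^2=\frac1{12}\beta^2m(m^2-1)$, and $N/v_0=\kappa^2h(g_0)^2$.
\end{proof}

\section{Appendix}\label{s:appendix}

\subsection{Proof of Proposition \ref{p:CLT}}\label{a:CLT}

By equivariance we may assume that $\shp$ is balanced. Let $\Psi_n$ be the map $\Psi$ of the empirical measure. The integrand $\xi_{e^{-Z/2}U}$ is smooth in $(Z,U)$, and $G(m,r)$ is compact. By the uniform law of large numbers, almost surely $\Psi_n\to\Psi_\shp$ in $C^1$ on bounded subsets of $\pp$.

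By Lemma \ref{l:stable} and \eqref{e:DPsi}, there is a closed ball around $0$ on which $I+L^{-1}D\Psi_\shp$ has operator norm at most $1/4$. For large $n$, the map $Z\mapsto Z+L^{-1}\Psi_n(Z)$ sends this ball into itself and is $\frac12$-Lipschitz on it. So $\Psi_n$ has a unique zero $Z_n$ in the ball, and $|Z_n|\le2|L^{-1}\Psi_n(0)|\to0$. Thus $e^{Z_n}$ is an isolated point of the convex set of GEs of the empirical measure, which means that it is the only GE.

Finally $0=\Psi_n(Z_n)=\Psi_n(0)-(L+o(1))Z_n$. The central limit theorem gives $\sqrt n\,\Psi_n(0)\to\mathcal N(0,S)$, and the result follows. \qed

\subsection{Proof of Lemma \ref{l:complete}}\label{a:complete}

The sum $\sum_jf_jZf_j$ does not depend on the orthonormal basis $(f_j)$. Let $E_{ab}$, for $1\le a,b\le k$, be the matrix units of an orthonormal basis of the range of $P$. For $\F=\R$, use the matrices $E_{aa}$ and $(E_{ab}+E_{ba})/\sqrt2$ with $a<b$. This gives
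\[
\sum_jf_jZf_j=\frac12\sum_{a,b}(E_{ab}ZE_{ba}+E_{ab}ZE_{ab})=\frac12\tr(PZ)P+\frac12PZP .
\]
For $\F=\CC$, add the matrices $i(E_{ab}-E_{ba})/\sqrt2$. The sum becomes $\sum_{a,b}E_{ab}ZE_{ba}=\tr(PZ)P$. In both cases
\[
\sum_jf_jZf_j=\frac\beta2\tr(PZ)P+\Big(1-\frac\beta2\Big)PZP .
\]
Taking $Z=\Id$ gives $\sum_jf_j^2=\frac12(\beta k+2-\beta)P$. The lemma follows from $[f,[f,Z]]=f^2Z+Zf^2-2fZf$. \qed

\subsection{Proof of Lemma \ref{l:scalar}}\label{a:scalar}

(1) For $t\ge1$ we have $\psi(t)=0$ and $\varphi(t)\le\frac12(t-1)^2$. For $t=1-u<1$,
\[
\psi(t)=\frac{u^2}3+\frac{u^3}3+\frac{u^4}4+\dots\le\frac{u^2}{3t}.
\]
Hence $\varphi(t)-(1-\lambda t)\psi(t)=\frac16u^2+\lambda t\psi(t)\le\frac12u^2$.

(2) The left side is a concave quadratic function of $w$. Its maximum over $w\in\R$ is attained at $w=\frac{m+3}{2m}x$ and equals $c_mx^2$, where
\[
c_m=\frac{(m+3)(m+11)}{4m^2(m+2)}\le c_6=\frac{17}{128}<\frac16 .
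\]
For $x\le0$ the right side is $x^2/6$. For $x>0$ it is $\varphi(1+x)$. The ratio $\varphi(1+x)/x^2=\int_0^1\frac{u\,du}{1+ux}$ decreases in $x$, and at $x=3$ it equals $(3-\log4)/9>1/6$. This proves the claim for $-1<x\le3$.

Let now $3\le x\le x_*:=m(m-3)/2$. Then $\frac{m+3}{2m}x>1$, so the maximum over $w\le1$ is attained at $w=1$. We must show that
\[
q(x)=x-\log(1+x)-(1+\theta)\Big(\frac{2x^2}{m^2}+\frac xm\Big)+\theta>0 .
\]
The derivative $q'(x)=\frac x{1+x}-(1+\theta)\big(\frac{4x}{m^2}+\frac1m\big)$ is concave, and $q'(3)\ge\frac34-\frac98\cdot\frac12>0$. So on $[3,\infty)$ it can change sign only from positive to negative. The minimum of $q$ on $[3,x_*]$ is therefore attained at an endpoint. We already know that $q(3)>0$. Since $2x_*^2/m^2+x_*/m=(m-2)(m-3)/2$, we find
\[
q(x_*)=\frac{m+1}2-\frac9{m+2}-\log\frac{(m-1)(m-2)}2 .
\]
For $m=6$ this equals $\frac{19}8-\log10>0$. For $m\ge6$ its derivative with respect to $m$ is at least $\frac12-\frac15-\frac14>0$. Hence $q(x_*)>0$ for all $m\ge6$. \qed

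\begin{thebibliography}{AMR08}

\bibitem[AMR08]{AMR} C. Auderset, C. Mazza and E. A. Ruh, \emph{Grassmannian estimation}, arXiv:0809.3697.

\bibitem[BCN02]{BCN} C. Bachoc, R. Coulangeon and G. Nebe, \emph{Designs in Grassmannian spaces and lattices}, J. Algebraic Combin. 16 (2002), 5--19.

\bibitem[BCG95]{BCG} G. Besson, G. Courtois and S. Gallot, \emph{Entropies et rigidit\'es des espaces localement sym\'etriques de courbure strictement n\'egative}, Geom. Funct. Anal. 5 (1995), 731--799.

\bibitem[Chi90]{Chi} Y. Chikuse, \emph{The matrix angular central Gaussian distribution}, J. Multivariate Anal. 33 (1990), 265--274.

\bibitem[CRS94]{CRS} M.-D. Choi, M. B. Ruskai and E. Seneta, \emph{Equivalence of certain entropy contraction coefficients}, Linear Algebra Appl. 208/209 (1994), 29--36.

\bibitem[CM18]{CM} C. Ciobotaru and C. Mazza, \emph{Geometrical and statistical properties of M-estimates of scatter on Grassmann manifolds}, arXiv:1812.11605.

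\bibitem[CF02]{CF2} C. Connell and B. Farb, \emph{Some recent applications of the barycenter method in geometry}, arXiv:math/0204093.

\bibitem[CF03]{CF1} C. Connell and B. Farb, \emph{The degree theorem in higher rank}, J. Differential Geom. 65 (2003), 19--59; erratum, ibid. 105 (2017).

\bibitem[DPS15]{DPS} L. D\"umbgen, M. Pauly and T. Schweizer, \emph{M-functionals of multivariate scatter}, Stat. Surv. 9 (2015), 32--105.

\bibitem[FM20]{FM} C. Franks and A. Moitra, \emph{Rigorous guarantees for Tyler's M-estimator via quantum expansion}, arXiv:2002.00071.

\bibitem[Hub64]{Hub} P. J. Huber, \emph{Robust estimation of a location parameter}, Ann. Math. Statist. 35 (1964), 73--101.

\bibitem[IS15]{IS} M. Itoh and H. Satoh, \emph{Geometry of Fisher information metric and the barycenter map}, Entropy 17 (2015), 1814--1849.

\bibitem[KLM09]{KLM} M. Kapovich, B. Leeb and J. Millson, \emph{Convex functions on symmetric spaces, side lengths of polygons and the stability inequalities for weighted configurations at infinity}, J. Differential Geom. 81 (2009), 297--354.

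\bibitem[KT91]{KT} J. T. Kent and D. E. Tyler, \emph{Redescending M-estimates of multivariate location and scatter}, Ann. Statist. 19 (1991), 2102--2119.

\bibitem[KK15]{KK} S. Kim and I. Kim, \emph{Simplicial volume, barycenter method, and bounded cohomology}, arXiv:1503.02381.

\bibitem[LR25]{LR} L. C. Lau and A. Ramachandran, \emph{Optimal bounds for Tyler's M-estimator for elliptical distributions}, arXiv:2510.13751.

\bibitem[Tyl87]{Ty} D. E. Tyler, \emph{A distribution-free M-estimator of multivariate scatter}, Ann. Statist. 15 (1987), 234--251.

\bibitem[vdV98]{vdV} A. W. van der Vaart, \emph{Asymptotic Statistics}, Cambridge University Press, 1998.

\end{thebibliography}

\end{document}
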